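\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.00in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\st}{\mbox{s.t.}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tphi}{\tilde{\phi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Convergence Proof for the Smoothing of\\ Quadratic Multi-Leader-Follower Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Herty, Steffensen, and Th\"unen that smoothing the follower's best response approximates a Nash equilibrium of a quadratic multi-leader-follower game.
The proof rests on one inequality, the tangent inequality for the potential of the smoothed game.
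It needs neither the theory of variational inequalities nor uniform convergence of the smoothing.
The same lines show that the whole sequence of smoothed equilibria converges, also for unbounded strategy sets, and that its limit is the minimizer of the nonsmooth potential.
We then recover the boundedness of the multipliers and the S-stationarity of the limit.

\medskip\noindent
{\bf Keywords:} Multi-Leader-Follower Games, Nash Equilibria, Potential Games, Smoothing

\medskip\noindent
{\bf AMS-MSC2020:} 91A65, 91A10, 91A14, 90C25, 90C33
\end{abstract}

\section{Introduction and Background}

In a multi-leader-follower game (MLFG), several leaders compete with each other while anticipating the optimal reaction of one or more followers.
If this reaction is unique, it can be inserted into the leaders' costs, which leaves an ordinary Nash equilibrium problem (NEP).
Inequality constraints of the followers make this problem nonsmooth.
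One therefore solves smoothed games instead and has to prove that their equilibria approach an equilibrium of the MLFG.

Models with several leaders were analyzed by Sherali \cite{Sherali} for Cournot markets and by Hu and Fukushima \cite{HuFu} in a quadratic setting with an equality constrained follower.
Herty, Steffensen, and Th\"unen \cite{HST} admit lower bounds on the follower's variables and smooth the resulting best response.
They show that each smoothed game has a unique equilibrium \cite[Theorem 3.1]{HST}.
Their main theorem states that every accumulation point of these equilibria, as the smoothing parameter tends to zero, is a Nash equilibrium of the MLFG \cite[Theorem 4.5]{HST}.
Assuming convergence and a constant rank condition, they also obtain bounded multipliers and S-stationarity of the limit \cite[Theorem 4.4]{HST}.

Hori, Tsuyuguchi, and Fukuda \cite{HTF} extend the smoothing approach to responses without a closed form and obtain stationary equilibria for compact strategy sets.
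A penalty reformulation was recently proposed by Hori, Okuno, and Fukuda \cite{HOF}.
G\"urkan and Pang \cite{GP} study limits of equilibria of general approximating games, and Cui and Shanbhag \cite{CS} treat such limits for smoothed stochastic hierarchical games.

The shortest earlier route to the main theorem that we know of has three steps.
First, the smoothed equilibria are obtained from the existence theorem for strongly monotone variational inequalities \cite[Theorem 2.3.3]{FP}.
Second, the smoothed costs must converge along convergent sequences of strategies.
This is used as a continuity property in \cite{HST}, and it can be derived from the theorem that pointwise convergence of finite convex functions is locally uniform \cite[Theorem 10.8]{Rock}.
Third, one passes to the limit in each leader's equilibrium inequality.
The third step can be written in one line, so the work lies in the first two.
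This route does not show that an accumulation point exists, and \cite{HST} assumes compact strategy sets for that purpose.

In this paper, we replace all three steps by substitutions into one elementary inequality, \eqref{eq:T} below.
The complete argument consists of the proofs of Theorems \ref{th:smooth} and \ref{th:main}, and it quotes nothing beyond calculus and the Weierstrass and Bolzano--Weierstrass theorems.
It also proves more: the whole sequence converges, without compactness, to an equilibrium that does not depend on the smoothing.

The ingredients are classical, and our contribution is their combination into a direct proof.
Potential games are due to Monderer and Shapley \cite{MS}.
They are applied to MLFGs by Kulkarni and Shanbhag \cite{KS} and by Steffensen \cite{Steffensen}, who derives equilibrium conditions as well as existence and uniqueness results.
The nonsmooth potential already appears in \cite[Theorem 2.6]{HST}, where it yields existence but is not used for the smoothing.
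That the equilibria of a game with a smooth convex potential minimize it is known from Neyman \cite{Neyman}.
Our limit passage is an elementary instance of the link between pointwise convergence of convex functions and convergence of their minimizers, see Salinetti and Wets \cite{SW} and \cite[Chapter 7]{RW}.
None of these results is assumed below.

Section \ref{sec:model} describes the game.
Section \ref{sec:smooth} introduces the smoothed games and identifies their equilibria.
Section \ref{sec:limit} proves the main theorem and then turns to S-stationarity.

\section{The MLFG and the Follower's Best Response}\label{sec:model}

We work with the model of \cite[Sections 3 and 4]{HST}.
Leader $\nu=1,\dots,N$ chooses $x_\nu$ from a nonempty, closed, and convex set $X_\nu\subseteq\R^{n_\nu}$.
We write $x=(x_\nu,x_{-\nu})\in X=X_1\times\dots\times X_N\subseteq\R^n$.
Given $x$, the follower solves
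\begin{equation}\label{eq:follower}
\min_{y\in\R^m}\ \frac12 y^\top Q_y y-(B^\top x)^\top y\quad\st\quad y\ge L^\top x,
\end{equation}
where $B,L\in\R^{n\times m}$ and $Q_y$ is diagonal and positive definite.
With the solution $y_0(x)$ of \eqref{eq:follower}, leader $\nu$ solves
\begin{equation}\label{eq:leader}
\min_{x_\nu\in X_\nu}\ \frac12x_\nu^\top Q_\nu x_\nu+c_\nu^\top x_\nu+a^\top y_0(x),
\end{equation}
where $Q_\nu$ is symmetric positive definite, $c_\nu\in\R^{n_\nu}$, and $a\in\R^m_+$.
A point $x\in X$ is a \emph{Nash equilibrium of the MLFG} if each $x_\nu$ solves \eqref{eq:leader} for the given $x_{-\nu}$.
We abbreviate $A=L^\top-Q_y^{-1}B^\top$ and apply scalar functions to vectors componentwise.

\begin{lemma}[Best Response, cf.\ {\cite[Lemma 2.2]{HST}}]\label{lem:response}
The unique solution of \eqref{eq:follower} is
\[
y_0(x)=\max\{Q_y^{-1}B^\top x,\,L^\top x\}=\frac12\left[(L^\top+Q_y^{-1}B^\top)x+|Ax|\right].
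\]
\end{lemma}
\begin{proof}
The problem separates, and $y_i$ minimizes a strictly convex parabola with vertex $(Q_y^{-1}B^\top x)_i$ over the half line $y_i\ge(L^\top x)_i$.
\end{proof}

\section{Existence and Uniqueness for the Smoothed MLFG}\label{sec:smooth}

The smoothing replaces the absolute value in Lemma \ref{lem:response} by a function $\tphi_\eps$.
The following assumption is in force from now on.

\begin{assumption}\label{ass}
For every $\eps>0$, the function $\tphi_\eps:\R\to\R$ is convex and differentiable.
For every $t\in\R$, we have $\tphi_\eps(t)\to\tphi_0(t)=|t|$ as $\eps\to0$.
\end{assumption}

This covers all smoothings of \cite{HST}.
There, $\tphi_\eps$ is convex and twice differentiable for $\eps>0$, it is continuous in $\eps$, and $\alpha+\beta-\tphi_0(\alpha-\beta)$ vanishes whenever $\min\{\alpha,\beta\}=0$.
The last property forces $\tphi_0=|\cdot|$.

For $\eps\ge0$, let
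\[
y_\eps(x)=\frac12\left[(L^\top+Q_y^{-1}B^\top)x+\tphi_\eps(Ax)\right],
\]
and let NEP($\eps$) be the game \eqref{eq:leader} with $y_\eps$ in place of $y_0$.
Thus NEP($0$) is the MLFG.
Define the potential
\[
\Theta_\eps(x)=\sum_{\nu=1}^N\left[\frac12x_\nu^\top Q_\nu x_\nu+c_\nu^\top x_\nu\right]+a^\top y_\eps(x).
\]
It differs from the cost of leader $\nu$ by terms which do not contain $x_\nu$, so we may regard $\Theta_\eps$ as the cost of every leader.
In particular, \emph{a minimizer of $\Theta_\eps$ on $X$ is a Nash equilibrium of} NEP($\eps$), for every $\eps\ge0$.

By Assumption \ref{ass}, $\Theta_\eps\to\Theta_0$ pointwise on $\R^n$, and $a^\top y_\eps$ is convex because $a\ge0$.
Let $\mu>0$ be the smallest eigenvalue of $\mathrm{diag}(Q_1,\dots,Q_N)$.
Since a differentiable convex function lies above its tangents, we have for $\eps>0$
\begin{equation}\label{eq:T}
\Theta_\eps(x)\ \ge\ \Theta_\eps(u)+\nabla\Theta_\eps(u)^\top(x-u)+\frac\mu2\|x-u\|^2\qquad\text{for all }x,u\in\R^n.\tag{T}
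\end{equation}

\begin{theorem}[The Smoothed Equilibrium]\label{th:smooth}
For every $\eps>0$, the game \emph{NEP($\eps$)} has exactly one Nash equilibrium $x^*(\eps)$, and this point minimizes $\Theta_\eps$ on $X$.
\end{theorem}
\begin{proof}
By \eqref{eq:T} with $u=0$, the continuous function $\Theta_\eps$ is coercive.
Hence it has a minimizer on the closed set $X$, which is a Nash equilibrium.

Conversely, let $u$ be a Nash equilibrium and $x\in X$.
As $X_\nu$ is convex, the optimality of $u_\nu$ gives $\nabla_{x_\nu}\Theta_\eps(u)^\top(x_\nu-u_\nu)\ge0$.
Summing over $\nu$ shows that the linear term in \eqref{eq:T} is nonnegative, so
\begin{equation}\label{eq:growth}
\Theta_\eps(x)\ge\Theta_\eps(u)+\frac\mu2\|x-u\|^2\qquad\text{for all }x\in X.
\end{equation}
Thus $u$ is the only minimizer of $\Theta_\eps$ on $X$.
\end{proof}

\section{Relation between NEP($\eps$) and the MLFG}\label{sec:limit}

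We now let the smoothing parameter tend to zero.
The idea is to take the tangent at a fixed point $u$ rather than at the moving equilibrium, so that pointwise convergence suffices.
Part (a) of the next theorem contains \cite[Theorem 4.5]{HST}, and part (b) strengthens it.

\begin{theorem}[Convergence to a Nash Equilibrium of the MLFG]\label{th:main}
Let $\eps_k>0$ with $\eps_k\to0$, and let $x^k=x^*(\eps_k)$.
\begin{itemize}
\item[(a)] Every accumulation point of $(x^k)_k$ minimizes $\Theta_0$ on $X$ and is therefore a Nash equilibrium of the MLFG.
\item[(b)] The function $\Theta_0$ has exactly one minimizer $\bar x$ on $X$, and $x^k\to\bar x$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $u\in X$.
For the unit vectors $e_j$, \eqref{eq:T} gives $\pm\partial_j\Theta_{\eps_k}(u)\le\Theta_{\eps_k}(u\pm e_j)-\Theta_{\eps_k}(u)$.
The right-hand sides converge, so $C_u=\sup_k\|\nabla\Theta_{\eps_k}(u)\|$ is finite.
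By Theorem \ref{th:smooth} and \eqref{eq:T},
\begin{equation}\label{eq:key}
\Theta_{\eps_k}(x)\ \ge\ \Theta_{\eps_k}(x^k)\ \ge\ \Theta_{\eps_k}(u)-C_u\|x^k-u\|+\frac\mu2\|x^k-u\|^2\qquad\text{for all }x\in X.
\end{equation}

(a) Take for $u$ an accumulation point, which lies in the closed set $X$.
Along a subsequence with $x^k\to u$, the outer terms of \eqref{eq:key} yield $\Theta_0(x)\ge\Theta_0(u)$ for all $x\in X$.

(b) For any $u\in X$, the choice $x=u$ in \eqref{eq:key} gives $\|x^k-u\|\le2C_u/\mu$.
The strictly convex function $\Theta_0$ has at most one minimizer on $X$.
By (a), the bounded sequence $(x^k)_k$ thus has exactly one accumulation point, and it converges to this minimizer.
\end{proof}

This completes the proof of the main theorem.
For the explicit smoothing functions proposed in \cite{HST}, we obtain in addition an error bound.

\begin{corollary}[Error Bound]
If $\tphi_\eps(t)=\sqrt[p]{t^p+(2\eps)^p}$ with an even integer $p\ge2$, then $\|x^*(\eps)-\bar x\|^2\le2\|a\|_1\eps/\mu$ for all $\eps>0$.
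\end{corollary}
\begin{proof}
From $|t|\le\tphi_\eps(t)\le|t|+2\eps$ we get $\Theta_0\le\Theta_\eps\le\Theta_0+\|a\|_1\eps$.
By \eqref{eq:growth} and the minimality of $\bar x$,
\[
\frac\mu2\|\bar x-x^*(\eps)\|^2\le\Theta_\eps(\bar x)-\Theta_\eps(x^*(\eps))\le\Theta_\eps(\bar x)-\Theta_0(\bar x)\le\|a\|_1\eps.\qedhere
\]
\end{proof}

\begin{remark}[Selection of an Equilibrium]
The MLFG itself may have many equilibria.
Let $N=2$, $X_1=X_2=\R$, $m=1$, $Q_1=Q_2=Q_y=a=1$, $c_1=c_2=0$, and $L=-B=(1,-1)^\top$.
Leader $\nu$ minimizes $\frac12x_\nu^2+|x_1-x_2|$, so every point $(t,t)$ with $|t|\le1$ is a Nash equilibrium.
By Theorem \ref{th:main}, every admissible smoothing selects $(0,0)$.
\end{remark}

It remains to recover the companion result on multipliers, which is not needed for Theorem \ref{th:main}.
Let now $X_\nu=\{x_\nu\mid g_\nu(x_\nu)\le0\}$ with $g_\nu:\R^{n_\nu}\to\R^{m_\nu}$ componentwise convex and continuously differentiable.
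The columns of $\nabla g_\nu$ are the gradients $\nabla g_{\nu,j}$.
With $G_1=y-Q_y^{-1}B^\top x$ and $G_2=y-L^\top x$, problem \eqref{eq:leader} is the mathematical program with complementarity constraints
\begin{equation}\label{eq:MPCC}
\min_{x_\nu,y}\ \frac12x_\nu^\top Q_\nu x_\nu+c_\nu^\top x_\nu+a^\top y\quad\st\quad g_\nu(x_\nu)\le0,\quad\min\{G_1,G_2\}=0.\tag{MPCC$_\nu$}
\end{equation}
For this program, strong stationarity in the sense of Scheel and Scholtes \cite{SS} reads as follows, where $(\cdot)_\nu$ denotes the block of leader $\nu$.

\begin{definition}[S-Stationarity]
A feasible point $(x_\nu,y)$ of \eqref{eq:MPCC} is S-stationary if there are $\lambda_\nu\in\R^{m_\nu}$ and $\Gamma_1,\Gamma_2\in\R^m$ with
\begin{equation}\label{eq:S1}
\begin{gathered}
Q_\nu x_\nu+c_\nu+(BQ_y^{-1}\Gamma_1+L\Gamma_2)_\nu+\nabla g_\nu(x_\nu)\lambda_\nu=0,\\
\min\{\lambda_\nu,-g_\nu(x_\nu)\}=0,\qquad\Gamma_1+\Gamma_2=a,
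\end{gathered}
\end{equation}
and, for $i=1,\dots,m$,
\begin{equation}\label{eq:S2}
\Gamma_{1,i}G_{1,i}=\Gamma_{2,i}G_{2,i}=0,\qquad\Gamma_{1,i},\Gamma_{2,i}\ge0\ \text{ if }G_{1,i}=G_{2,i}=0.
\end{equation}
\end{definition}

\begin{definition}[CRCQ]
The constant rank constraint qualification holds at $x_\nu\in X_\nu$ if there is an open neighborhood of $x_\nu$ on which, for every $J\subseteq\{j\mid g_{\nu,j}(x_\nu)=0\}$, the family $(\nabla g_{\nu,j})_{j\in J}$ has constant rank.
\end{definition}

The condition MPCC-CRCQ of \cite{HST} implies CRCQ, since it demands constant rank for these families and for further ones involving $G_1$ and $G_2$.
We use the standard fact, due to Janin \cite{Janin}, that CRCQ is a constraint qualification: if it holds at a minimizer of a continuously differentiable function on $X_\nu$, then KKT multipliers exist at this point.
The choice of multipliers with linearly independent gradients in step (ii) below follows \cite{HST}.

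\begin{theorem}[Bounded Multipliers and S-Stationarity]\label{th:S}
Let $x^k\to\bar x$ be as in Theorem \ref{th:main}, and let CRCQ hold at $\bar x_\nu$.
Then, for all large $k$, the problem of leader $\nu$ in \emph{NEP($\eps_k$)} has a KKT multiplier $\lambda^k_\nu$ at $x^k_\nu$ such that $(\lambda_\nu^k)_k$ is bounded.
Moreover, $(\bar x_\nu,y_0(\bar x))$ is S-stationary for \eqref{eq:MPCC} with $x_{-\nu}=\bar x_{-\nu}$.
\end{theorem}
\begin{proof}
Put $\xi^k=\tphi_{\eps_k}'(Ax^k)$ and $z=A\bar x$.
By the chain rule, the KKT conditions of leader $\nu$ in NEP($\eps_k$) are exactly \eqref{eq:S1} with $x=x^k$ and
\begin{equation}\label{eq:Gamma}
\Gamma_{1,i}=\frac{a_i}2(1-\xi_i^k),\qquad\Gamma_{2,i}=\frac{a_i}2(1+\xi_i^k).
\end{equation}
We bound $\xi^k$, then bound $\lambda_\nu^k$, and then pass to the limit.

(i) Fix $i$ and $h>0$.
For large $k$ we have $|(Ax^k)_i-z_i|<h$, so convexity gives
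\[
\frac{\tphi_{\eps_k}(z_i-h)-\tphi_{\eps_k}(z_i-2h)}h\ \le\ \xi_i^k\ \le\ \frac{\tphi_{\eps_k}(z_i+2h)-\tphi_{\eps_k}(z_i+h)}h.
\]
Both bounds converge to difference quotients of $|\cdot|$.
These lie in $[-1,1]$, and they equal $\operatorname{sign}z_i$ if $2h\le|z_i|$.
Hence $(\xi^k)_k$ is bounded, and each accumulation point $\bar\xi$ satisfies $|\bar\xi_i|\le1$, with $\bar\xi_i=\operatorname{sign}z_i$ whenever $z_i\ne0$.

(ii) For large $k$, the point $x_\nu^k$ lies in the CRCQ neighborhood of $\bar x_\nu$, and every constraint active at $x^k_\nu$ is active at $\bar x_\nu$.
So CRCQ holds at $x_\nu^k$, and multipliers exist.
Let $\lambda_\nu^k$ be one with minimal support $J_k$.
The gradients $\nabla g_{\nu,j}(x_\nu^k)$, $j\in J_k$, are linearly independent, for otherwise we could move $\lambda_\nu^k$ along a linear dependence until a first entry vanishes.
By CRCQ, the same family is independent at $\bar x_\nu$.
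As the gradients are continuous and there are only finitely many index sets, there is $\sigma>0$ with
\[
\sigma\|\lambda_\nu^k\|\le\|\nabla g_\nu(x_\nu^k)\lambda_\nu^k\|\qquad\text{for all large }k.
\]
The right-hand side is bounded by \eqref{eq:S1}, \eqref{eq:Gamma}, and (i).

(iii) Along a subsequence, $(\xi^k,\lambda_\nu^k)\to(\bar\xi,\bar\lambda_\nu)$.
By continuity, \eqref{eq:S1} holds at $\bar x$ with $\bar\lambda_\nu$ and with $\bar\xi$ in \eqref{eq:Gamma}.
The point $(\bar x_\nu,y_0(\bar x))$ is feasible by Lemma \ref{lem:response}, and $G_1-G_2=z$ there.
By (i), we have $\Gamma_1,\Gamma_2\ge0$.
If $G_{1,i}>0$, then $G_{2,i}=0$ and $z_i>0$, so $\bar\xi_i=1$ and $\Gamma_{1,i}=0$.
Likewise, $G_{2,i}>0$ gives $\bar\xi_i=-1$ and $\Gamma_{2,i}=0$.
This proves \eqref{eq:S2}.
\end{proof}

If multipliers also exist for the finitely many remaining $k$, as is assumed in \cite[Lemma 3.3]{HST}, adding them keeps the sequence bounded.
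Hence Theorem \ref{th:S} contains \cite[Theorem 4.4]{HST}, and the convergence assumed there holds automatically.

\section{Conclusion and Outlook}

We derived the existence, the uniqueness, and the convergence of the smoothed equilibria from the tangent inequality for the potential, and we identified their limit as the minimizer of $\Theta_0$.
The proofs of Theorems \ref{th:smooth} and \ref{th:main} use the follower only through the fact that the functions $a^\top y_\eps$ are convex, differentiable for $\eps>0$, and pointwise convergent to $a^\top y_0$ on $\R^n$.
They therefore apply to every follower model and smoothing with these properties.
For a nondiagonal matrix $Q_y$ or for two-sided bounds on $y$, convexity may fail, and our argument does not cover these extensions.

\end{document}
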